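# Iterated V-Moreau envelopes on smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a Hilbert space the Moreau envelopes form a semigroup. We ask what becomes of this law for the V-Moreau envelope on a real smooth Banach space. The exact law forces the space to be Hilbert, so we study compositions of many envelopes with small parameters of fixed sum, applied to a proper function bounded below. On $L^p$ ($1<p<\infty$, any measure, dimension at least two) they converge to the Hopf–Lax semigroup of an explicit circular cone in Hilbert space. For $n$ equal steps the error is $O(\log n/n)$, and this order is optimal when $p\ne2$. On every smooth normed plane they converge pointwise to a semigroup determined by centro-affine arclength. In dimension three they can diverge, even for a convex Lipschitz function and a norm that is 2-uniformly convex, 2-uniformly smooth and twice differentiable off the origin.

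**Keywords:** V-Moreau envelope; Hopf–Lax semigroup; product formula; Mazur map; centro-affine arclength

**Mathematics Subject Classification:** 49J53, 46B20, 47H20

## 1. Introduction and preliminaries

Throughout, $X$ is a real smooth Banach space, $\Sigma$ is its unit sphere, and $J:X\to X^*$ is its normalized duality mapping, which is single-valued. Starting from Alber's functional $V(x^*,y)=\|x^*\|^2-2\langle x^*,y\rangle+\|y\|^2$ (see [1]), Bounkhel [4] studied the V-Moreau envelope
$$e^V_{\lambda,S}f(x^*)=\inf_{y\in S}\Big\{f(y)+\frac1{2\lambda}V(x^*,y)\Big\}.$$
We take $S=X$, since a constraint can be absorbed by adding its indicator function to $f$. Composition with $J$ turns the envelope into a function on $X$, so the operation can be repeated.

**Definition 1.1.** *Put $D(x,y):=V(Jx,y)$ and $T_\lambda f:=(e^V_{\lambda,X}f)\circ J$. A partition is a list $P=(\lambda_1,\dots,\lambda_n)$ of positive numbers with sum $1$. Its nodes are $t_0=0$ and $t_i=\lambda_1+\dots+\lambda_i$, and its mesh is $|P|=\max_i\lambda_i$. For $t>0$, the iterated V-Moreau envelope is*
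$$T^P_tf:=T_{t\lambda_1}\cdots T_{t\lambda_n}f.$$

The *energy* of a chain $x_0,\dots,x_n$ is $E=\sum_iD(x_{i-1},x_i)/\lambda_i$. Let $A_P(x,y)$ be the infimum of the energies of chains from $x$ to $y$, and write $A_n$ when all $\lambda_i=1/n$. Then
$$T^P_tf(x)=\inf_{y\in X}\Big\{f(y)+\frac1{2t}A_P(x,y)\Big\}.\tag{1.1}$$
We abbreviate $x_i-x_{i-1}$ to $\Delta x_i$, and likewise for other sequences.

**Proposition 1.1.**

1) *For $\xi,\eta\in\Sigma$ and $r,s\ge0$, we have $D(r\xi,s\eta)=(r-s)^2+rsD(\xi,\eta)$ and $0\le D(\xi,\eta)\le4$.*
2) *A chain of energy $E$ with $r_i=\|x_i\|$ satisfies $\sqrt E\ge\sum_i|\Delta r_i|\ge r_0+r_n-2\min_ir_i$.*
3) *$(\|x\|-\|y\|)^2\le A_P(x,y)\le(\|x\|+\|y\|)^2$.*

*Proof.* Part 1) follows from the homogeneity of $J$. The Cauchy–Schwarz inequality then gives 2) and the lower bound in 3). For the upper bound, traverse $[x,0]\cup[0,y]$ at constant speed and sample at the nodes. □

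The limits will have the following form.

**Definition 1.2.** *For a pseudometric $\sigma$ on $\Sigma$ with values in $[0,\pi]$, put*
$$d_\sigma(r\xi,s\eta)^2:=r^2+s^2-2rs\cos\sigma(\xi,\eta),\qquad Q^\sigma_tf(x):=\inf_{y\in X}\Big\{f(y)+\frac1{2t}d_\sigma(x,y)^2\Big\}.$$

In our applications $\sigma$ is a length pseudometric truncated at $\pi$. The cone distance $d_\sigma$ is then a length pseudometric [5, Section 3.6], and hence $Q^\sigma_tQ^\sigma_{t'}=Q^\sigma_{t+t'}$.

Our question is: *does $T_t^Pf$ converge as $|P|\to0$, and to which semigroup?* We first describe the related cases that are understood.

**Case 1.** If $X$ is a Hilbert space, then $T^P_t=T_t$ is the classical Moreau envelope.

**Case 2.** For a single envelope, differentiability is studied in [4]. Limits of a single Bregman–Moreau envelope, as its parameter tends to $0$ or $\infty$, are studied in [3].

**Case 3.** For a regular divergence, the least energy of a long chain approximates a squared Riemannian distance. This idea appears in thermodynamics [10]. The closest rigorous result we know is due to Rumpf and Wirth [12, Theorem 4.5 of the arXiv version]. They obtain an error $O(1/n)$ for a continuous, bounded, coercive Riemannian metric and a coercive cost equal to $\operatorname{dist}^2+O(\operatorname{dist}^3)$. Rankin and Wong [11] prove a related result for JKO schemes with smooth nondegenerate costs, including Bregman divergences.

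For a regular norm, Case 3 points to the Hessian metric of $\frac12\|\cdot\|^2$, which is classically the cone over the centro-affine metric of $\Sigma$ (see [6]). The spaces of [4] need not carry such a metric. Already on $\ell^p$, the Hessian degenerates if $p>2$ and need not exist if $p<2$.

To our knowledge, the question has not been considered in this setting. We prove convergence on all smooth planes (Theorem 2.1), and show that it can fail in dimension three although the Hessian exists off the origin and is bounded and coercive (Theorem 2.2). On $L^p$ we find the limit and the optimal rate, which for $p\neq2$ is slower than in Case 3 (Theorem 3.1 and Proposition 3.1).

## 2. Main results on the existence of the limit

We begin by showing that a limit procedure is needed.

**Proposition 2.1.** *If, for some $\lambda,\lambda'>0$, we have $T_\lambda T_{\lambda'}f\ge T_{\lambda+\lambda'}f$ whenever $f$ is the indicator function of a point, then $X$ is a Hilbert space.*

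*Proof.* For all $x,z$, the assumption gives
$$\frac{D(\lambda x,z)}\lambda+\frac{D(z,-\lambda'x)}{\lambda'}\ge\frac{D(\lambda x,-\lambda'x)}{\lambda+\lambda'},$$
that is, $2\langle Jx,z\rangle-2\langle Jz,x\rangle\le(1/\lambda+1/\lambda')\|z\|^2$. Replace $z$ by $\epsilon z$, divide by $|\epsilon|$, and let $\epsilon\to0$ from either side. We find that $\langle Jx,z\rangle$ is symmetric, so it is an inner product inducing the norm. □

The next lemma reduces lower bounds to the unit sphere. It uses a length that penalizes long steps. For $\tau>0$ and a chain $\xi_0,\dots,\xi_n$ in $\Sigma$, put
$$\ell_\tau(a):=\max\{a,a^2/\tau\},\qquad L_\tau:=\sum_i\ell_\tau\big(\sqrt{D(\xi_{i-1},\xi_i)}\big).$$

**Lemma 2.1.** *Let $h,R>0$, and let $x_i=r_i\xi_i$ be a chain with $\xi_i\in\Sigma$, $r_i\ge h$ and energy $E\le R^2$. For $\tau=2R|P|/h$,*
$$E\ge r_0^2+r_n^2-2r_0r_n\cos\min\{L_\tau,\pi\}.$$

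*Proof.* The case $E=0$ is trivial. Put $D_i=D(x_{i-1},x_i)$, $a_i=\sqrt{D(\xi_{i-1},\xi_i)}$ and $m_i=\max\{1,a_i/\tau\}$. Choose $\alpha_i\in[0,m_ia_i]$ with sum $\min\{L_\tau,\pi\}$. Let $Z_i\in\mathbb C$ have modulus $r_i$ and argument $\alpha_1+\dots+\alpha_i$. Then
$$|\Delta Z_i|^2\le(\Delta r_i)^2+r_{i-1}r_i\alpha_i^2\le m_i^2D_i.$$
If $m_i>1$, then $m_i\le\sqrt{D_i}/(h\tau)\le\sqrt{D_i}/(2\sqrt E\lambda_i)$. If $m_i=1$, we use the arithmetic–geometric mean inequality. In both cases,
$$|\Delta Z_i|\le\frac{D_i}{2\sqrt E\lambda_i}+\frac{\sqrt E\lambda_i}2.$$
Summing gives $|Z_n-Z_0|\le\sqrt E$, as required. □

For upper bounds, put $\bar d(x,y):=\limsup_{|P|\to0}\sqrt{A_P(x,y)}$ and
$$W(x,y):=\langle Jx-Jy,x-y\rangle=\tfrac12\big(D(x,y)+D(y,x)\big).$$

**Lemma 2.2.** *The function $\bar d$ satisfies the triangle inequality, and $\bar d^{\,2}\le W$.*

*Proof.* Splitting $P$ at a node nearest to $\theta\in(0,1)$ gives
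$$\bar d(x,z)^2\le\frac{\bar d(x,y)^2}\theta+\frac{\bar d(y,z)^2}{1-\theta}.$$
Optimizing in $\theta$ proves the first assertion.

Let $x(v)=x+v(y-x)$, and let $\nu$ be the second derivative of the convex $C^1$ function $\|x(v)\|^2$. It is a nonatomic measure with $\nu([0,1])=2W(x,y)$, and
$$D(x(a),x(b))=\int_a^b(b-v)\,d\nu(v)\qquad(a\le b).$$
Fix $\epsilon>0$ and put $c_i=(1+\epsilon)t_i$. For $\theta\in[0,\epsilon]$, let $v_i$ be the point of $[0,1]$ nearest to $c_i-\theta$. The chain $x(v_i)$ joins $x$ to $y$. Its energy is at most $\int_0^1H(v+\theta)\,d\nu(v)$, where $H(z)=(c_i-z)/\lambda_i$ on $(c_{i-1},c_i]$. On each such interval, $H$ has mean $(1+\epsilon)/2$. Averaging over $\theta$ therefore gives
$$A_P(x,y)\le(1+\epsilon)\Big(1+\frac{2(1+\epsilon)|P|}\epsilon\Big)W(x,y).$$
Let $|P|\to0$ and then $\epsilon\to0$. □

Now let $\dim X=2$. Parametrize $\Sigma$ by a periodic $C^1$ curve $\gamma$ with $\det(\gamma,\gamma')=1$. Then $J\gamma(v)=\det(\cdot,\gamma'(v))$. This functional moves monotonically around the dual unit circle, so $\gamma'$ has locally bounded variation. Differentiating $\det(\gamma,\gamma')=1$ gives $d\gamma'=-\gamma\,d\mu$, where $\mu$ is a nonnegative nonatomic measure.

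Let $q$ be the density of the absolutely continuous part of $\mu$. The *centro-affine length* of an arc is $\int\sqrt q\,dv$. Let $\sigma(\xi,\eta)$ be the least centro-affine length of an arc joining $\xi$ to $\eta$, truncated at $\pi$.

**Theorem 2.1.** *Let $X$ be any smooth normed plane, with $\sigma$ as above. As $|P|\to0$, we have $A_P\to d_\sigma^2$ pointwise. Moreover, $T^P_tf\to Q^\sigma_tf$ pointwise for every $t>0$ and every proper $f$ bounded below.*

*Proof.* We have
$$D(\gamma(a),\gamma(b))=2\det(\gamma(b),\gamma'(b)-\gamma'(a))=2\int_a^b\det(\gamma(v),\gamma(b))\,d\mu(v).$$
Let $I$ be the closed interval with endpoints $a,b$, in either order. It follows that, uniformly as $|I|\to0$,
$$D(\gamma(a),\gamma(b))=(2+o(1))\int_I|b-v|\,d\mu(v),\qquad W(\gamma(a),\gamma(b))=(1+o(1))|I|\mu(I).\tag{2.1}$$
Write $x=r\xi$ and $y=s\eta$.

**Step 1.** We prove $\bar d\le d_\sigma$. By Proposition 1.1, we may assume $r,s>0$ and $\sigma(\xi,\eta)<\pi$. Divide the parameter interval of a shortest arc into $N$ equal intervals $I_j$, and let $\xi_0,\dots,\xi_N\in\Sigma$ be the division points.

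The step functions $\sqrt{\mu(I_j)/|I_j|}$ converge to $\sqrt q$ almost everywhere and are bounded in $L^2$, so they converge in $L^1$. Define $\alpha_j\in[0,\pi]$ by $2-2\cos\alpha_j=W(\xi_{j-1},\xi_j)$. By (2.1), $\alpha:=\sum_j\alpha_j\to\sigma(\xi,\eta)$.

For large $N$, choose points $Z_0=r,\dots,Z_N=se^{\mathrm i\alpha}$ in order along a segment, with $\arg Z_j=\alpha_1+\dots+\alpha_j$. The points $x_j=|Z_j|\xi_j$ satisfy $W(x_{j-1},x_j)=|\Delta Z_j|^2$. Lemma 2.2 gives $\bar d(x,y)\le|Z_N-Z_0|$, which tends to $d_\sigma(x,y)$.

**Step 2.** Given $\epsilon>0$, we prove that for all sufficiently small $\tau$, every chain in $\Sigma$ satisfies
$$L_\tau\ge\sigma(\xi_0,\xi_n)-5\epsilon.\tag{2.2}$$
Let $m$ be a distribution function of $\mu$. By Egorov's theorem, there is a closed periodic set $F$, possibly empty, such that:

- on $F$, the two-sided difference quotients of $m$ converge uniformly to $q$;
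- on $F$, the function $q$ is continuous and bounded away from zero;
- the complement of $F$ has centro-affine length at most $\epsilon$ per period.

Define $\sigma_F$ like $\sigma$, using the density $\mathbf 1_F\sqrt q$. Then $\sigma_F\ge\sigma-\epsilon$.

If $I$ meets $F$ and $z$ maximizes $q$ on $I\cap F$, then uniformly as $|I|\to0$,
$$2\int_I|b-v|\,d\mu(v)=2\int_I|m(v)-m(a)|\,dv=(1+o(1))\,q(z)|I|^2.$$
Hence (2.1) gives
$$\sigma_F(\xi,\eta)\le(1+\epsilon)\sqrt{D(\xi,\eta)}\tag{2.3}$$
whenever $\xi$ and $\eta$ are sufficiently close.

In fact, there is $\delta>0$ such that (2.3) holds whenever $D(\xi,\eta)\le\delta$. Otherwise, a sequence of counterexamples converges to a pair $\xi\ne\eta$ with $D(\xi,\eta)=0$. Then $[\xi,\eta]\subset\Sigma$, and $m$ is constant on the corresponding closed parameter interval. That interval misses the closed set $F$, so $\sigma_F$ vanishes on all nearby pairs, a contradiction.

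For $\tau\le\delta/\pi$, we conclude that $\sigma_F\le(1+\epsilon)\ell_\tau(\sqrt D)$ on all of $\Sigma\times\Sigma$. The triangle inequality for $\sigma_F$ gives (2.2).

**Step 3.** Let $r,s\le\rho$, and consider a chain from $x$ to $y$ with $E\le d_\sigma(x,y)^2\le4\rho^2$. If it has a point of norm less than $\epsilon$, Proposition 1.1 gives $\sqrt E\ge d_\sigma(x,y)-2\epsilon$. Otherwise, Lemma 2.1 with $h=\epsilon$ and $R=2\rho$, together with (2.2), gives $E\ge d_\sigma(x,y)^2-10\rho^2\epsilon$ for small $|P|$.

Thus $A_P\ge d_\sigma^2-o(1)$ uniformly on bounded sets, and Step 1 yields $A_P\to d_\sigma^2$. By Part 3) of Proposition 1.1, the infimum in (1.1) can be restricted to a bounded set independent of $P$. The uniform lower bound and the pointwise upper bound now give the convergence of $T_t^Pf(x)$. □

**Example 2.1.** Let $\Phi$ be a $C^1$ function on $[0,\infty)$ with $\Phi(0)=\Phi'(0)=0$, with $\Phi'$ strictly increasing and $\Phi''=0$ almost everywhere. The plane with unit ball $\{(a,b):\Phi(|a|)+\Phi(|b|)\le1\}$ is uniformly convex and uniformly smooth. Off the axes, either coordinate is a local $C^1$ parameter of $\Sigma$, so the normal direction has derivative zero almost everywhere. Thus $\sigma=0$, and for proper $f$ bounded below,
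$$T^P_tf(x)\longrightarrow\inf_y\Big\{f(y)+\frac{(\|x\|-\|y\|)^2}{2t}\Big\}.$$
Here iteration makes every such function radial, however small $t$ is.

Theorem 2.1 does not extend to higher dimensions.

**Theorem 2.2.** *There are norms on $\mathbb R^3$, arbitrarily close to the Euclidean norm, with the following properties:*

1) *the norm is 2-uniformly convex, 2-uniformly smooth and twice Fréchet differentiable off the origin;*
2) *for some convex Lipschitz function $f\ge0$ and some point $a$, the sequence $(T_{1/n})^nf(a)$ does not converge.*

*Proof.* We perturb the Euclidean norm $|\cdot|$ on thin strips, each of which lowers the energy for one particular step size. Below, $C$ denotes absolute constants.

**Step 1.** We construct the norm. Fix a smooth function $\chi$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Integers $N_1\ge4$ and $N_{k+1}\ge4N_k$ will be chosen in Step 3. Put
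$$u_k(s,v)=N_k^{-2}\sin(2\pi N_ks)\,\chi(s/2)\,\chi(N_kv-k-1),\qquad U_k(s,v,z)=z^2u_k(s/z,v/z),$$
with $U_k=0$ when $z=0$. These functions are even, 2-homogeneous and smooth off the origin. Their supports meet only at the origin, and
$$|\nabla U_k(x)|\le C|x|/N_k,\qquad\|\nabla^2U_k(x)\|\le C\quad(x\neq0).$$
So $U=\sum_kU_k$ has a $C$-Lipschitz gradient.

The sum is locally finite off the origin, except at points $x=(s,0,z)$ with $z\ne0$. At such a point, $\nabla U(x)=0$. If $y$ is near $x$ and lies in the support of $U_k$, its second coordinate has absolute value at least $k|y|/(CN_k)$. Hence $|\nabla U(y)|\le C|y-x|/k$. Since $k\to\infty$ as $y\to x$, the gradient is differentiable at $x$ too.

For small $\epsilon>0$, the function $\|x\|^2:=|x|^2+\epsilon U(x)$ is even, 2-homogeneous and strongly convex, with Lipschitz gradient. It therefore defines a norm satisfying 1). We have $J=\mathrm{Id}+\frac\epsilon2\nabla U$ and
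$$D(x,y)=|y-x|^2+\epsilon\big[U(y)-U(x)-\nabla U(x)\cdot(y-x)\big].$$
We take $\epsilon$ so small that $\frac12|y-x|^2\le D(x,y)\le2|y-x|^2$ and $J$ is 2-Lipschitz. Put $a=(0,0,1)$, $b=(1,0,1)$, $f=15|\cdot-b|$, and
$$F_n:=2(T_{1/n})^nf(a)=\inf_y\{30|y-b|+A_n(a,y)\}.$$

**Step 2.** For $n=N_k$, join $a$ to $b$ through the points $(i/n,(k+1)/n,1)$, $1\le i<n$. At these points, $U=0$ and $\partial_sU=2\pi/n$. Each interior step has $D=(1-2\pi\epsilon)/n^2$, and the two end steps have $D\le Ck^2/n^2$. Since $N_k\ge4^k$,
$$\limsup_kF_{N_k}\le1-2\pi\epsilon.\tag{2.4}$$

**Step 3.** We bound $F_n$ from below along another sequence. Consider a chain of $n$ steps from $a$ to $y$ with $30|y-b|+E\le1$. Then $\sum|\Delta x_i|^2\le2/n$ and $\sum|\Delta x_i|\le\sqrt2$. Every $x_i$ is within $\sqrt2/2$ of $a$ or $y$, so the chain lies in the compact convex set $\{|x|\le3,\ z\ge\frac14\}$.

The difference $D-W$ is the error of the trapezoidal rule:
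$$(D-W)(x,x')=\epsilon\big[U(x')-U(x)-\tfrac12(\nabla U(x)+\nabla U(x'))\cdot(x'-x)\big].$$
On that set, the smooth function $\sum_{j\le k}U_j$ contributes at most $B_k|x'-x|^3$ in absolute value, where $B_k$ depends only on $N_1,\dots,N_k$. The remaining terms contribute at most $C|x'-x|/N_{k+1}$. Thus
$$n\sum_iW(x_{i-1},x_i)\le E+\frac{CB_k}{\sqrt n}+\frac{Cn}{N_{k+1}}.$$
Choose first $n_k\ge k$, and then $N_{k+1}$, so that the last two terms total at most $1/k$ when $n=n_k$.

We now use Minty's change of variables [9], $G=\frac12(\mathrm{Id}+J)$. This map is 2-Lipschitz, fixes $a$ and $b$, and satisfies
$$|Gx'-Gx|^2=W(x,x')+\tfrac{\epsilon^2}{16}|\nabla U(x')-\nabla U(x)|^2.$$
For $n=n_k$, it follows that
$$1-4|y-b|\le|Gy-Ga|^2\le n\sum_i|Gx_i-Gx_{i-1}|^2\le E+\frac1k+C\epsilon^2.$$
Hence $\liminf_kF_{n_k}\ge1-C\epsilon^2$. For small $\epsilon$, this and (2.4) prove 2). □

**Remark 2.1.** Every smooth Banach space of dimension at least three is isomorphic to the $\ell^2$-sum of this space and a smooth space. The functional $D$ is additive on such a sum. Taking $f$ to depend only on the first component, we obtain an equivalent smooth norm for which the iterated envelopes diverge.

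## 3. Main results on the limit semigroup in $L^p$

In this section, $X=L^p$ over an arbitrary measure space, $1<p<\infty$, and $\dim X\ge2$. Constants depend only on $p$. Write $a^{\langle\theta\rangle}=|a|^\theta\operatorname{sgn}a$. The Mazur map [8], $M\xi=\xi^{\langle p/2\rangle}$, is a bijection from $\Sigma$ onto the unit sphere of $L^2$. Put
$$\kappa:=\frac{2\sqrt{p-1}}p,\qquad\sigma_p(\xi,\eta):=\kappa\arccos\langle M\xi,M\eta\rangle,\qquad d_p:=d_{\sigma_p}.$$
Under the identification $r\xi\leftrightarrow z=rM\xi$, the metric $d_p$ is the intrinsic distance on the circular cone
$$\big\{(\kappa z,\ |1-2/p|\,\|z\|_2):z\in L^2\big\}\subset L^2\oplus_2\mathbb R.$$

Let $\beta=2/p$, so that $\kappa^2=\beta(2-\beta)$, and define
$$K(a,b):=\kappa^{-2}\big[(2-\beta)a^2+\beta b^2-2a^{\langle2-\beta\rangle}b^{\langle\beta\rangle}\big].$$
Since $J\xi=\xi^{\langle p-1\rangle}$ on $\Sigma$, we have
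$$D(\xi,\eta)=\kappa^2\int K(M\xi,M\eta)\qquad(\xi,\eta\in\Sigma).\tag{3.1}$$
The function $K$ is continuous, even and 2-homogeneous. By Young's inequality, it is positive off the diagonal. Taylor's formula gives
$$K(a,a+h)=h^2+\frac{\beta-1}3\,\frac{h^3}a+O\Big(\frac{h^4}{a^2}\Big)\qquad(a\ne0).\tag{3.2}$$
By homogeneity and compactness, there are $0<c_0\le1\le C_0$ such that
$$K(a,b)\ge c_0(a-b)^2,\qquad|K(a,b)-(a-b)^2|\le C_0\frac{|a-b|^3}{|a|+|b|},\tag{3.3}$$
with the convention $0/0=0$.

For positive functions, (3.1) is an $\alpha$-divergence, and the leading term of (3.2) is its familiar relation to the Fisher metric [2]. The difficulty is that the relative error in (3.3) is not small where a function vanishes or changes sign. The next lemma handles this with a corrector that nearly telescopes along chains. For fixed $\tau>0$, put
$$\omega(\alpha):=\tau\log(2+\alpha/\tau).$$

**Lemma 3.1.** *There is a function $\mathcal R$, depending on $\tau$, such that for all $w,w'$ in the unit ball and all $u,v$ in the unit sphere of $L^2$:*

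1) *$\langle w,v-u\rangle\le\ell_\tau\big((\int K(u,v))^{1/2}\big)+\mathcal R(w,v)-\mathcal R(w,u)$;*
2) *$|\mathcal R(w,u)-\mathcal R(w,v)|\le C\omega(\|u-v\|_2)$;*
3) *$|\mathcal R(w,u)-\mathcal R(w',u)|\le C\omega(1)\|w-w'\|_2$.*

*Proof.* Let $\epsilon=2C_0\tau/c_0$. For real $w,a$, define
$$R(w,a)=w\int_0^a\min\{1,\epsilon|w|/|z|\}\,dz.$$
For functions, put $\mathcal R(w,u)=\int R(w,u)$. This is finite because $|R(w,a)|\le|wa|$.

We claim that for real $w,a,b$ and $0<\lambda\le\tau$,
$$w(b-a)-R(w,b)+R(w,a)\le\frac{K(a,b)}{2\lambda}+\frac{\lambda w^2}2.\tag{3.4}$$
Assume $h=|b-a|>0$, and put $\theta=\big(1-\epsilon|w|/(|a|+|b|)\big)_+$. The left side is at most $|w|h\theta$. If $h\ge2\lambda|w|/c_0$, then $K(a,b)/(2\lambda)\ge|w|h$. Otherwise $C_0h\le\epsilon|w|$, so (3.3) gives $K(a,b)\ge\theta h^2$, and the right side is at least $|w|h\sqrt\theta$. This proves (3.4).

Part 1) is trivial if $u=v$. Otherwise, integrate (3.4) with $\lambda=\min\{\tau,(\int K(u,v))^{1/2}\}$.

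For an interval $I$ and $g,\alpha>0$, the inequality $\log(1+Nx)\le\log(1+N)+x$ gives
$$\int_I\min\Big\{1,\frac{\epsilon g}{|z|}\Big\}dz\le4\epsilon g\log\Big(1+\frac{|I|}{\epsilon g}\Big)\le4\epsilon\Big[g\log\Big(1+\frac\alpha\epsilon\Big)+\frac{|I|}\alpha\Big].\tag{3.5}$$
Use this pointwise with $g=|w|$ and $\alpha=\|u-v\|_2$. Multiplying by $|w|$ and applying the Cauchy–Schwarz inequality proves 2).

Finally, differentiation in $w$ shows that, with $g=|w|+|w'|$,
$$|R(w,a)-R(w',a)|\le2|w-w'|\int_0^{|a|}\min\{1,\epsilon g/z\}\,dz.$$
Then (3.5) with $\alpha=1$ and the Cauchy–Schwarz inequality prove 3). □

**Lemma 3.2.** *For every $\tau>0$ and every chain in $\Sigma$, the number $\sigma=\sigma_p(\xi_0,\xi_n)$ satisfies*
$$\sigma\le L_\tau+C\tau\log(2+\sigma/\tau).$$

*Proof.* Put $u_i=M\xi_i$ and $b_i=(\int K(u_{i-1},u_i))^{1/2}$, and let $\alpha$ be the angle between $u_0$ and $u_n$. After replacing $\tau$ by $\kappa\tau$ and dividing by $\kappa$, the claim becomes
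$$\alpha\le L+C\omega(\alpha),\qquad L:=\sum_i\ell_\tau(b_i).$$
We may assume $L<\alpha$. Then (3.3) gives
$$\sum_i\|\Delta u_i\|_2\le C\alpha,\qquad\sum_i\|\Delta u_i\|_2^2\le C\tau\alpha.\tag{3.6}$$

**Step 1.** Suppose $\alpha\le3\pi/4$. Put $v=(u_n-u_0)/\|u_n-u_0\|_2$ and $s_i=\langle u_i,v\rangle$, so that $s_n=-s_0=\sin(\alpha/2)$. Define
$$\chi(s)=\int_0^s\min\{(1-z^2)^{-1/2},3\}\,dz,\qquad w_i=\chi'(s_i)(v-s_iu_i).$$
Since $\cos(3\pi/8)>1/3$, we have $\chi(s_n)-\chi(s_0)=\alpha$. Also $\|w_i\|_2\le1$, and $\|w_i-w_j\|_2\le C\|u_i-u_j\|_2$ because $\chi'$ is Lipschitz on $[-1,1]$.

Taylor's formula and the identity $\langle u_{i-1},\Delta u_i\rangle=-\frac12\|\Delta u_i\|_2^2$ give
$$\chi(s_i)-\chi(s_{i-1})\le\langle w_{i-1},\Delta u_i\rangle+C\|\Delta u_i\|_2^2.$$
Apply Part 1) of Lemma 3.1 and sum by parts:
$$\alpha\le L+C\tau\alpha+\mathcal R(w_n,u_n)-\mathcal R(w_0,u_0)+\sum_{i=1}^n\big[\mathcal R(w_{i-1},u_i)-\mathcal R(w_i,u_i)\big].$$
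Parts 2) and 3), with (3.6), yield $\alpha\le L+C\omega(\alpha)+C\alpha\omega(1)$. Since $\omega$ is positive, increasing and concave, $\alpha\omega(1)\le\pi\omega(\alpha)$. This proves the claim in this case.

**Step 2.** Suppose $\alpha>3\pi/4$. By (3.6), there is $\tau_0>0$ such that every step has angle at most $\pi/4$ when $\tau\le\tau_0$. For $\tau>\tau_0$, the claim follows by enlarging $C$.

For $\tau\le\tau_0$, let $j$ be the first index with $\angle(u_0,u_j)\ge\pi/2$. Then $\angle(u_0,u_j)\le3\pi/4$, and
$$\angle(u_j,u_n)\le\angle(u_j,-u_0)+\angle(-u_0,u_n)\le3\pi/4.$$
Apply the case already proved to the two subchains, and add. □

We can now identify the limit.

**Theorem 3.1.** *Let $X=L^p$, with $1<p<\infty$ and $\dim X\ge2$. There is $C$, depending only on $p$, such that for every partition $P$ of mesh $\delta$ and all $x,y\in X$,*
$$|A_P(x,y)-d_p(x,y)^2|\le C\delta\log(2/\delta)\,d_p(x,y)^2.\tag{3.7}$$
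*Consequently, for every proper $f$ bounded below, every $t>0$ and every $x\in X$,*
$$|T^P_tf(x)-Q^{\sigma_p}_tf(x)|\le C\delta\log(2/\delta)\,\big(Q^{\sigma_p}_tf(x)-\inf f\big).\tag{3.8}$$

*Proof.* The case $p=2$ is classical, so let $\kappa<1$. Write $x=r\xi$, $y=s\eta$, $\sigma=\sigma_p(\xi,\eta)$ and $d=d_p(x,y)$. If $rs\sigma=0$, the points lie on one ray and $A_P(x,y)=(r-s)^2=d^2$. We therefore assume $r,s,\sigma>0$.

**Step 1.** We prove the lower bound. Put $c_1=(1+\cos\kappa\pi)/4>0$ and $h=c_1\min\{r,s\}$. Since $d^2\le(r+s)^2-8c_1rs$, we have $d\le r+s-2h$. By Proposition 1.1, a chain from $x$ to $y$ with $E<d^2$ has all its norms at least $h$.

Apply Lemma 2.1 with $R=d$ and $\tau=2d\delta/h$. It forces $L_\tau<\sigma$. Together with Lemma 3.2, it gives
$$d^2-E\le2rs(\cos L_\tau-\cos\sigma)\le2rs\sigma(\sigma-L_\tau)\le Crs\sigma\tau\log(2+\sigma/\tau).$$
Now $d\ge\max\{r,s\}\sin\min\{\sigma,\pi/2\}\ge\max\{r,s\}\sigma/\pi$. Hence $rs\sigma\tau\le C\delta d^2$ and $\sigma/\tau\le C/\delta$. This proves the lower bound in (3.7).

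**Step 2.** We construct a chain for the upper bound. Choose orthonormal $e_1,e_2\in L^2$ such that $u(\varphi)=e_1\cos\varphi+e_2\sin\varphi$ satisfies $u(0)=M\xi$ and $u(\sigma/\kappa)=M\eta$. Write
$$Z(t)=(1-t)r+tse^{\mathrm i\sigma}=\rho(t)e^{\mathrm i\kappa\varphi(t)}\qquad(0\le t\le1),$$
where $\rho>0$ and $\varphi$ increases from $0$ to $\sigma/\kappa\le\pi$. Put $\rho_i=\rho(t_i)$, $u_i=u(\varphi(t_i))$ and $x_i=\rho_iM^{-1}u_i$.

Since $\kappa\sin\theta\le\sin\kappa\theta$ on $[0,\pi/2]$,
$$(\Delta\rho_i)^2+\kappa^2\rho_{i-1}\rho_i\|\Delta u_i\|_2^2\le|Z(t_i)-Z(t_{i-1})|^2=\lambda_i^2d^2.$$
Pointwise, $|\Delta u_i|\le g\|\Delta u_i\|_2$, where $g=(e_1^2+e_2^2)^{1/2}$ and $\int g^2=2$. Thus (3.1) and (3.3) give
$$E\le d^2\Big(1+C_0\int g^2\sum_i\lambda_i\theta_i\Big),\qquad\theta_i:=\frac{|\Delta u_i|}{|u_{i-1}|+|u_i|}\le1.\tag{3.9}$$

**Step 3.** We estimate the sum in (3.9). Fix a point of the measure space with $g>0$. There, $u(\varphi(t))$ has the value $k(t)=g\sin(\varphi(t)-\varphi_0)$ for some $\varphi_0$.

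Let $F$ consist of $0$, $1$, the zero of $k$ in $(0,1)$ if there is one, and the number $t_*\in\mathbb R$ at which the affine function $Z$ has least modulus. Then $F$ has at most four points, and $\rho(t)\ge d|t-t_*|$.

For $t\in[0,1]\setminus F$, there is $t'\in F\cap[0,1]$ with
$$\operatorname{dist}(\varphi(t),\varphi_0+\pi\mathbb Z)\ge|\varphi(t)-\varphi(t')|.$$
Computing the determinant of $Z(t)$ and $Z(t')$ gives
$$\kappa\varphi'(t)=\frac{rs\sin\sigma}{\rho(t)^2},\qquad\kappa|\varphi(t)-\varphi(t')|\ge\frac{|t-t'|\,rs\sin\sigma}{\rho(t)\rho(t')}.$$
Using $|\cot z|\le1/\operatorname{dist}(z,\pi\mathbb Z)$, we obtain
$$\Big|\frac{k'(t)}{k(t)}\Big|\le\frac{\rho(t')}{\rho(t)|t-t'|}\le\frac1{|t-t'|}+\frac d{\rho(t)}\le\frac2{\operatorname{dist}(t,F)}.$$
The intervals $[t_{i-1},t_i]$ within distance $\delta$ of $F$ have total length at most $16\delta$. On each of the others, $\theta_i\le\int_{t_{i-1}}^{t_i}|k'/k|$. Therefore
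$$\sum_i\lambda_i\theta_i\le16\delta+16\delta\log(2/\delta).$$
With (3.9), this proves (3.7). Applying (1.1) and (3.7) to the nonnegative function $f-\inf f$ gives (3.8). □

The logarithm cannot be removed from (3.7), nor, by taking the indicator function of a point, from (3.8).

**Proposition 3.1.** *In the setting of Theorem 3.1, let $p\ne2$. There are $x,y\in\Sigma$ and $c>0$ such that*
$$A_n(x,y)\le d_p(x,y)^2-c\,\frac{\log n}n\qquad\text{for all large }n.$$

*Proof.* Let $e_1,e_2$ be the $L^2$-normalized characteristic functions of two disjoint sets of finite positive measure. Put $\xi=M^{-1}e_1$ and $\eta=M^{-1}((e_1+e_2)/\sqrt2)$, so that $\sigma=\kappa\pi/4$. Use the chain from Step 2 above, with $r=s=1$ and $t_i=i/n$. Writing $a_i=\cos\varphi(t_i)$ and $b_i=\sin\varphi(t_i)$, we have
$$D(x_{i-1},x_i)=(\Delta\rho_i)^2+\kappa^2\rho_{i-1}\rho_i\big[K(a_{i-1},a_i)+K(b_{i-1},b_i)\big].$$
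Replacing each $K$ by the squared difference of its arguments gives $d^2/n^2+O(n^{-4})$. Since $a_i\ge1/\sqrt2$, the correction from the first $K$ is $O(n^{-3})$.

For the second, observe that
$$b_i=\varphi'(0)\frac in\big(1+O(i/n)\big),\qquad\Delta b_i=\frac{\varphi'(0)}n\big(1+O(i/n)\big),\qquad\rho_{i-1}\rho_i=1+O(i/n).$$
Since $\kappa\varphi'(0)=\sin\sigma$, formula (3.2) for $i\ge2$, and (3.3) for $i=1$, give
$$D(x_{i-1},x_i)=\frac{d^2}{n^2}+\frac{(\beta-1)\sin^2\sigma}{3n^2i}+O\Big(\frac1{n^3}+\frac1{n^2i^2}\Big).$$
The energy is therefore
$$d^2+\frac{(\beta-1)\sin^2\sigma}3\,\frac{\log n}n+O(1/n).$$
For the reversed chain, the cubic term in (3.2) changes sign, and so does the logarithmic term. Since $\beta\ne1$, one of the pairs $(\xi,\eta)$ and $(\eta,\xi)$ has the required property. □

## 4. Conclusions

The V-Moreau envelopes obey the semigroup law only on Hilbert spaces. On $L^p$, $1<p<\infty$, of dimension at least two, their compositions still converge on proper functions bounded below. The limit is the Hopf–Lax semigroup of a circular cone in Hilbert space, whose aperture is determined by $2\sqrt{p-1}/p$. For $p\ne2$, the optimal rate is $\log n/n$.

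On smooth planes, convergence requires no second-order assumption, and only the absolutely continuous part of the curvature survives in the limit. This parallels Ludwig's result [7] on affine length and polygonal approximation of general convex discs. From dimension three on, even 2-uniform convexity together with 2-uniform smoothness does not ensure convergence.

We have not characterized the norms for which the limit exists. Sobolev spaces and Schatten classes are natural next cases.
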